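\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\A}{\mathcal A}
\newcommand{\g}{\gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\serr}{\widehat{\err}}
\newcommand{\pred}[1]{\mathbf 1[#1]}
\newcommand{\alg}{\textup{\textsf{LayerNN}}}
\newcommand{\ksu}{\textup{\textsf{KSU}}}
\newcommand{\gkn}{\textup{\textsf{GKN}}}
\newcommand{\opti}{\textup{\textsf{OptiNet}}}
\newcommand{\proto}{\textup{\textsf{Proto-NN}}}

\title{Nearest-Neighbor Sample Compression:\\
Consistency without Symmetry or the Triangle Inequality}
\author{Claude}
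\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compression-based 1-nearest-neighbor rules are known to be strongly
Bayes-consistent in every separable metric space. We remove the metric from
this result. We give a polynomial-time multiclass algorithm that is strongly
Bayes-consistent for every measurable, separable distance that vanishes
exactly on the diagonal. Neither symmetry nor any form of the triangle
inequality is assumed. The algorithm keeps a sub-sample with its original
labels, and the size of this sub-sample may be required to grow arbitrarily
slowly. Separability is necessary for learning from small distances, and the
known net-based and random-prototype rules fail as soon as either metric axiom
is dropped. We also prove the conjecture of Kontorovich, Sabato and Weiss that
condensing by vertex cover is Bayes-consistent.
\end{abstract}

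\section{Introduction}

The Nearest-Neighbor (NN) classifier \cite{CH} needs only a way of telling how
far a stored example is from a query. Its consistency theory asks for more,
namely a metric. Yet divergences and matching scores used in practice are
often asymmetric or violate the triangle inequality \cite{JWG,GKN17}.

In metric spaces the theory is now complete, thanks to sample compression.
Kontorovich, Sabato and Weiss \cite[Theorem 2]{KSW} studied \ksu, an algorithm
from \cite{KSU} that labels a $\g$-net of the sample by majority votes and
picks $\g$ by minimizing a compression bound. They proved it strongly
Bayes-consistent in bounded metric spaces of finite doubling dimension.
Hanneke, Kontorovich, Sabato and Weiss \cite{HKSW} showed that a variant,
\opti, is strongly Bayes-consistent in all essentially separable metric
spaces, and that no other metric space admits a universally consistent
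learner. Gy\"orfi and Weiss \cite{GW} obtained the same guarantee for \proto,
whose prototypes are drawn at random. By contrast, $k$-NN can fail in
separable metric spaces \cite{CG}.

All three consistency proofs approximate the conditional label probabilities
by continuous functions. Without the metric axioms, continuous functions need
not be dense in $L_1$, and we shall see that the algorithms fail along with
the proofs. In this paper we show that 1-NN compression nevertheless succeeds.
Our algorithm, \alg, arranges the sample in ordered layers by computing a
minimum cut, and then thins each layer at its own rate.

\paragraph{Main results.}
\begin{itemize}
\item Theorem~\ref{thm:main} shows that \alg\ is strongly Bayes-consistent in
every separable distance space, for countably many labels. This setting
contains those of \cite{KSW,HKSW,GW}. The theorem allows any generalization
bound admitted in \cite{KSW}, whereas \cite{HKSW} needs a stronger one. It
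also allows any unbounded budget on the number of prototypes.
\item Theorem~\ref{thm:char} is a converse. Universal consistency is possible
from arbitrarily small distances exactly when all measures on the space are
separable.
\item Theorem~\ref{thm:fail} shows that a new algorithm is needed. If either
symmetry or the triangle inequality is dropped, then every labeling of every
net of the sample, at every scale, can be far from optimal.
\item Theorem~\ref{thm:gkn} proves that the condensing algorithm of Gottlieb,
Kontorovich and Nisnevitch \cite{GKN14} is strongly Bayes-consistent, even in
semimetric spaces. Its consistency was conjectured in
\cite[Appendix B.1]{KSW} and \cite[Section 1.2]{KSU}.
\end{itemize}

\paragraph{Related work.}
The closest results are those of \cite{HKSW,GW}. Later work sharpened the
generalization bound of \opti\ \cite{HK} and derived its rates in Euclidean
space \cite{KW}. Outside metric spaces, margin-based error bounds for
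prototype rules are known for semimetrics \cite{GKN17}, quasi-metrics
\cite{GO} and finite distance spaces \cite{AR}. We know of no earlier
universal consistency theorem for NN rules over general semimetrics or
quasi-metrics. Exhaustive search over small sub-samples, analyzed for
$\mathbb R^d$ in \cite[Chapter 19]{DGL}, can be run in any space. It helps
only if good sub-samples exist, which is a large part of what must be proved
here.

Several of our ingredients are borrowed. Editing and condensing a sample go
back to Wilson \cite{Wilson} and Hart \cite{Hart}. Editing to enforce a margin
is due to Gottlieb, Kontorovich and Krauthgamer \cite{GKK}; its large-sample
behavior at a fixed margin is studied in \cite{BC}. The reduction of ordered
labeling problems to minimum cut follows Picard \cite{Picard} and Ishikawa
\cite{Ishikawa}. Our layers adapt Hausdorff's representation of Boolean
combinations of closed sets by nested differences. Lemma~\ref{lem:pairs} is a
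directed counting form of the semicontinuity of the independence ratio of
graphons, due to Hladk\'y and Rocha \cite{HR}.

\paragraph{Paper outline.}
Sec.~\ref{sec:setting} gives the definitions and Sec.~\ref{sec:alg} the
algorithm. The theorems are stated in Sec.~\ref{sec:results}.
Sec.~\ref{sec:sketch} outlines the consistency proof, and Sec.~\ref{sec:hubs}
describes the counterexamples. Complete proofs are in the appendices.

\section{Setting and Notation}
\label{sec:setting}

A \emph{distance} on a set $\X$ is a function $\rho:\X\times\X\to[0,\infty]$
such that $\rho(x,z)=0$ if and only if $x=z$. The first argument is the query
and the second is the stored point. A symmetric distance is a
\emph{semimetric}, and a distance obeying the triangle inequality is a
\emph{quasi-metric}. As usual, $F\subseteq\X$ is \emph{closed} if
$\inf_{z\in F}\rho(x,z)>0$ for every $x\notin F$. A \emph{distance space} is a
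triple $(\X,\rho,\A)$ in which the $\sigma$-algebra $\A$ is generated by some
family of closed sets and $\rho$ is $\A\otimes\A$-measurable. A separable
metric space with its Borel sets is an example.

For $\g\ge0$, a set is \emph{$\g$-separated} if $\rho(x,z)>\g$ for all
distinct $x,z$ in it. Following \cite{KSW}, a \emph{$\g$-net} of $A$ is a
$\g$-separated $N\subseteq A$ such that every $x\in A$ has some $z\in N$ with
$\rho(x,z)\le\g$. We call a probability measure $\mu$ on $\A$ \emph{separable}
if
\begin{equation}\label{eq:sep}
\mu^2\{(x,z)\in A\times A:\rho(x,z)\le\g\}>0
\qquad\text{whenever }\g>0\text{ and }\mu(A)>0.
\end{equation}
Every Borel probability measure on a separable metric space satisfies
\eqref{eq:sep}, because one of countably many balls of radius $\g/2$ meets $A$
in positive measure. After discarding a null set, this covers the setting of
\cite{HKSW}. Condition \eqref{eq:sep} also holds whenever all $\g$-separated
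sets are finite for all $\g>0$. Indeed, if it failed, an i.i.d.\ sequence from
$\mu(\cdot\mid A)$ would almost surely form an infinite $\g$-separated set.

The label set $\Y$ is countable. The pairs $(X_i,Y_i)$, $i\ge1$, are i.i.d.\
with law $\bar\mu$, whose marginal on $\X$ is $\mu$. We write
$[n]=\{1,\dots,n\}$ and let $\mu_n$ be the empirical measure of
$X_1,\dots,X_n$. For a measurable $h:\X\to\Y$, put
\[
\err(h)=\bar\mu\{(x,y):h(x)\ne y\},\qquad
\serr(h)=\frac1n\sum_{i=1}^n\pred{h(X_i)\ne Y_i},\qquad
R^*=\inf_h\err(h).
\]
A nonempty $P\subseteq[n]$ defines the 1-NN classifier $h_P(x)=Y_j$, where
$j\in P$ minimizes $\rho(x,X_j)$. The members of $P$ are its
\emph{prototypes}. Throughout, distance ties go to the smallest index. A
possibly randomized rule with output $h_n$ is \emph{strongly Bayes-consistent}
if $\err(h_n)\to R^*$ almost surely, and \emph{weakly} so if
$\mathbb E\,\err(h_n)\to R^*$.

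\section{1-NN layer-based compression}
\label{sec:alg}

Fix a sequence $a_1,a_2,\dots$ in which every label occurs infinitely often.
Layer $l$ will contain only points with label $a_l$, so one label may occupy
many layers. The algorithm has two subroutines.

\paragraph{Editing.}
Given a scale $\g>0$ and a number of layers $L$, call a pair of maps
$\phi,\psi:[n]\to[L]$ \emph{feasible} if $\psi(j)\le\phi(i)$ whenever
$\rho(X_i,X_j)\le\g$. One may think of $\phi(i)$ as the level of $X_i$ as a
query and of $\psi(i)$ as its level as a prototype. Taking $i=j$ shows that
$\psi\le\phi$. Find a feasible pair attaining
\begin{equation}\label{eq:cost}
c_n(\g,L)=\min_{\phi,\psi}\ \frac1n\sum_{i=1}^n
\Big(\pred{a_{\phi(i)}\ne Y_i}+\phi(i)-\psi(i)\Big),
\end{equation}
and return the layers $I_l=\{i:\phi(i)=\psi(i)=l,\ Y_i=a_l\}$ for $l\in[L]$.
By feasibility they have a \emph{one-sided margin}:
\begin{equation}\label{eq:margin}
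\rho(X_i,X_j)>\g\qquad\text{if } i\in I_l,\ j\in I_{l'},\ l<l'.
\end{equation}
The reverse distance $\rho(X_j,X_i)$ may be very small. It is positive,
however, since \eqref{eq:margin} forces $X_i\ne X_j$.

\paragraph{Thinning.}
Given also a tolerance $\eps\in(0,1)$, build sets $P_l\subseteq I_l$ in the
order $l=1,\dots,L$. Call $i\in I_l$ \emph{protected} if some $j\in P_l$
satisfies
\[
\rho(X_i,X_j)\le\g\qquad\text{and}\qquad
\rho(X_i,X_j)<\rho(X_i,X_{j'})\ \text{ for all }j'\in P_1\cup\dots\cup P_{l-1}.
\]
Start from $P_l=\emptyset$. While more than $\eps n$ members of $I_l$ are
unprotected, add to $P_l$ the next member of $I_l$ in a uniformly random
order. The loop ends, because each prototype protects itself. Return
$P=\bigcup_lP_l$, or $P=\{1\}$ if this union is empty.

\medskip
\alg\ runs these subroutines over a grid of parameters and keeps the candidate
with the best generalization bound $Q$.

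\begin{algorithm}[h]
\caption{\alg}
\begin{algorithmic}[1]
\Require sample of size $n\ge2$, confidence $\delta$, prototype budget $b\ge1$
\State $K:=\lceil2\log_2n\rceil$, \ $G:=\{2^{-1},\dots,2^{-K}\}$, \
$\mathcal P:=\{\{1\}\}$
\For{$\g\in G$ and $L\in[K]$}
\State compute the layers $I_1,\dots,I_L$ by editing
\For{$\eps\in G$}
\State run thinning $K$ times independently
\State add to $\mathcal P$ every output of size at most $b$
\EndFor
\EndFor
\State find $P^*\in\mathcal P$ minimizing $Q(n,\serr(h_P),|P|,\delta)$
\State \Return $h_{P^*}$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:basic}
Every output $P$ of thinning satisfies $\serr(h_P)\le c_n(\g,L)+L\eps$. If
$\rho$ and $Q$ are evaluated at unit cost, \alg\ runs in time
$O(n^3\log^4n)$.
\end{proposition}

\begin{proof}
Let $i\in I_l$ be protected by $j$. Then $X_j$ is strictly closer to the query
$X_i$ than every prototype of an earlier layer, by definition, and than every
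prototype of a later layer, by \eqref{eq:margin}. Hence $h_P(X_i)=a_l=Y_i$. At
most $L\eps n$ members of layers are unprotected. Each index outside the
layers contributes at least $1$ to the sum in \eqref{eq:cost}. This proves the
first claim.

For $2\le l\le L$ put $u_{i,l}=\pred{\phi(i)\ge l}$ and
$v_{i,l}=\pred{\psi(i)\ge l}$. Feasible pairs correspond to the binary
solutions of $u_{i,l+1}\le u_{i,l}$, $v_{i,l+1}\le v_{i,l}$, and
$v_{j,l}\le u_{i,l}$ for $\rho(X_i,X_j)\le\g$. With
$e_{i,l}=\pred{a_l\ne Y_i}$, the $i$th summand of \eqref{eq:cost} equals
\[
e_{i,1}+\sum_{l=2}^L\big((e_{i,l}-e_{i,l-1}+1)\,u_{i,l}-v_{i,l}\big).
\]
Following \cite{Picard}, take a node for each variable and an infinite arc
$w\to w'$ for each constraint $w\le w'$. Join the source to each variable with
a negative coefficient, and each variable with a positive coefficient to the
sink, using the absolute coefficients as capacities. Finite cuts correspond to
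solutions, with the ones on the source side, and the capacity of a cut is the
sum in \eqref{eq:cost} up to an additive constant. There are $O(n^2L)$ arcs
and the maximum flow is at most $nL$, so augmenting paths find a minimum cut
in time $O(n^3L^2)$. The algorithm computes $K^2$ cuts. It also performs and
evaluates $K^4$ thinnings, each in time $O(n^2)$.
\end{proof}

We ask of $Q$ exactly the three properties used in \cite{KSW}, the first only
for sub-samples.
\begin{description}
\item[Property 1.] With probability at least $1-\delta$, every nonempty
$P\subseteq[n]$ has $\err(h_P)\le Q(n,\serr(h_P),|P|,\delta)$.
\item[Property 2.] $Q(n,\alpha,m,\delta)$ is nondecreasing in $\alpha$ and $m$.
\item[Property 3.] For some summable sequence $\delta_n\in(0,1)$ and each
fixed $m$, we have
$\sup_{\alpha\in[0,1]}(Q(n,\alpha,m,\delta_n)-\alpha)\to0$.
\end{description}
Such bounds involve no geometry. One example, with $\delta_n=(n+1)^{-2}$, is
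\begin{equation}\label{eq:Q}
Q(n,\alpha,m,\delta)=\alpha+\frac mn+
\sqrt{\frac{m\ln(en/m)+\ln(n/\delta)}{2n}} .
\end{equation}
Here Property 1 follows from Hoeffding's inequality for the points outside
$P$, and a union bound over the at most $(en/m)^m$ sets of each size
$m\in[n]$.

\section{Main results}
\label{sec:results}

Our main theorem extends the consistency of efficient 1-NN compression from
metrics to arbitrary distances.

\begin{theorem}\label{thm:main}
Let $(\X,\rho,\A)$ be a distance space, let $\Y$ be countable, and let
$\bar\mu$ have a separable marginal. Let $Q$ and $\delta_n$ satisfy
Properties 1--3, and let $1\le b_n\to\infty$. Then \alg, run with confidence
$\delta_n$ and budget $b_n$, returns at most $b_n$ sample points with their
own labels, and
\[
\err(h_{P^*})\to R^*\qquad\text{almost surely.}
\]
\end{theorem}

For the converse, say that a rule is \emph{based on} $\rho$ if its prediction
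at $x$ is a measurable function of the sample labels, the array of distances
among $x,X_1,\dots,X_n$, and independent coins. Closed sets and separability
depend only on small distances, while large distances can carry unrelated
information. (Consider $1+|x-z|$ for distinct $x,z\in[0,1]$.) We therefore
consider the truncations $\rho_c=\min\{\rho,c\}$.

\begin{theorem}\label{thm:char}
For a distance space $(\X,\rho,\A)$ and $|\Y|\ge2$, the following are
equivalent.
\begin{enumerate}
\item[(a)] Every probability measure on $\A$ is separable.
\item[(b)] For every $c\in(0,\infty]$, \alg\ run on $\rho_c$ as in
Theorem~\ref{thm:main} is strongly Bayes-consistent for all $\bar\mu$.
\item[(c)] For every $c\in(0,\infty]$, some rule based on $\rho_c$ is weakly
Bayes-consistent for all $\bar\mu$.
\end{enumerate}
If $(\X,\A)$ is a standard Borel space, they are also equivalent to:
\begin{enumerate}
\item[(d)] For every $\g>0$, every measurable $\g$-separated set is countable.
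\end{enumerate}
\end{theorem}

The earlier rules, in contrast, depend on both metric axioms.

\begin{theorem}\label{thm:fail}
There are a semimetric distance space and a quasi-metric distance space, each
carrying a binary distribution with separable marginal and $R^*=0$, with the
following property. Almost surely, for all large $n$ and all $\g\ge0$, every
labeling of every $\g$-net of $\{X_1,\dots,X_n\}$ gives a 1-NN classifier with
error at least $1/16$.
\end{theorem}

Thus \ksu\ and \opti, with nets as in Sec.~\ref{sec:setting}, fail however the
scale and the net are selected. So does \proto, whose prototypes are the
$0$-net of a growing i.i.d.\ sample.

Our last result concerns the binary algorithm of \cite{GKN14,GKN17}, called
\gkn\ in \cite{KSW}. For each $\g>0$ it deletes as few sample points as
possible so that no two remaining points with different labels are within
distance $\g$. It then takes a $\g$-net of the remaining points, with their
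own labels. It returns the net minimizing $Q(n,\alpha,m,\delta_n)$, where
$\alpha$ is the deleted fraction and $m$ is the size of the net.

\begin{theorem}\label{thm:gkn}
In the setting of Theorem~\ref{thm:main}, let $\rho$ be symmetric and
$|\Y|=2$. Then \gkn\ is strongly Bayes-consistent under either of the
following conditions.
\begin{enumerate}
\item[(i)] For each $\g>0$ the $\g$-separated sets have bounded size, as in a
bounded doubling metric space.
\item[(ii)] Property 3 holds along every sequence $m=m_n=o(n)$, as it does for
\eqref{eq:Q}.
\end{enumerate}
\end{theorem}

Two questions remain.

\paragraph{Open problem 1.}
\alg\ consults the labels when placing its prototypes. Is there a rule that
places them using unlabeled data only, labels them by majority vote, and is
consistent in all separable distance spaces?

\paragraph{Open problem 2.}
Our bound on the number of prototypes is defined by a recursion over the
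layers (Lemma~\ref{lem:thin}). What is the optimal dependence on the number of
layers when packing numbers grow polynomially?

\section{Bayes-consistency of \alg\ in distance spaces}
\label{sec:sketch}

We outline the proof of Theorem~\ref{thm:main}; the details are in
Appendix~\ref{ap:main}. A small example shows what has to be overcome.

\begin{example}\label{ex:two}
Let $\X=[0,1]\times\{0,1\}$ with the uniform measure, and give $(t,a)$ the
label $a$. Within each copy of $[0,1]$ use the usual distance. Put
$\rho((t,0),(t',1))=|t-t'|^2$ for $t\ne t'$, and let all other distances
between the copies be $1$. The closed sets $[0,1]\times\{0\}$ and
$[t,t']\times\{0,1\}$ generate the usual Borel sets, and the measure is
separable.

If $t_k\to t$ with $t_k\ne t$, then $(t_k,1)$ converges to both $(t,0)$ and
$(t,1)$. So every continuous real function agrees on the two copies, and none
approximates the label. There is no two-sided margin either: a set filling
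more than half of copy $0$ is at distance zero from any set filling more than
half of copy $1$. Still, good prototypes exist. First fix a few in copy $1$,
and then place enough in copy $0$ to outcompete them there.
\end{example}

Let $Q_n^*$ be the bound attained by $P^*$. As in \cite{KSW}, split the excess
error as
\[
\err(h_{P^*})-R^*=\big(\err(h_{P^*})-Q_n^*\big)+\big(Q_n^*-R^*\big).
\]
Property 1 takes care of the first term. For the second, it suffices to
exhibit one candidate whose empirical error is near $R^*$ and whose size stays
bounded as $n$ grows. This takes three steps.
\begin{enumerate}
\item A nearly optimal classifier depends only on which of finitely many
closed sets contain $x$. A point close enough to the query $x$ lies in no
closed set of this family that $x$ avoids. Ordering the membership patterns by
inclusion therefore gives layers with a one-sided margin, and the editing cost
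is nearly $R^*$ (Lemmas~\ref{lem:approx} and~\ref{lem:edit}).
\item The layers actually computed depend on the data in an uncontrolled way.
We show that separability gives many close pairs in \emph{all} large subsets
of the sample at once (Lemma~\ref{lem:pairs}).
\item Boundedly many random prototypes in the earlier layers leave most
queries of the next layer with a free ball of some fixed radius. By step 2,
boundedly many random points of that layer hit most of these balls
(Lemma~\ref{lem:thin}).
\end{enumerate}

\begin{remark}
Neither the positivity of $\rho$ nor the generation of $\A$ by closed sets can
simply be dropped. In Example~\ref{ex:two}, make all distances from copy $0$
to copy $1$ zero. Then only positivity fails, and every $h_P$ has error at
least $1/2$. Alternatively, let the distance between $(t,0)$ and $(t',1)$ be
$|t-t'|$ in both directions for $t\ne t'$. Then all hypotheses other than
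generation by closed sets hold. The distances almost surely ignore the labels,
so every rule based on $\rho$ has expected error $1/2$.
\end{remark}

\section{On Bayes-consistency of NN algorithms without the metric axioms}
\label{sec:hubs}

The spaces of Theorem~\ref{thm:fail} contain \emph{hubs}: points of small mass
that are very close to queries of both classes. A net is forced to contain
many of them.

\begin{example}\label{ex:hubs}
Let $\X_0$ consist of the \emph{leaves} $(\omega,a)$, with
$\omega\in\{0,1\}^{\mathbb N}$ and $a\in\{0,1\}$, and the \emph{hubs}, which
are the nonempty finite binary strings. Write $u\prec\omega$ if $u$ is a
prefix of $\omega$, and $\wedge$ for the longest common prefix. Let $\X$ be
the disjoint union of two copies of $\X_0$. In each copy, the leaves carry
mass $1/4$, distributed as independent fair bits, and a hub of length $l$ has
mass $2^{-l}/(4l(l+1))$. The leaf $(\omega,a)$ has label $a$, and hubs have
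label $0$. Below, every unspecified distance between distinct points is $1$,
including all distances between the copies.

\emph{The semimetric.} Define a symmetric $\rho_0$ on distinct points of
$\X_0$ by
\begin{align*}
\rho_0((\omega,a),(\omega',a))&=2^{-|\omega\wedge\omega'|},\\
\rho_0((\omega,a),u)&=4^{-|u|}\quad\text{if }u\prec\omega,\\
\rho_0(u,v)&=\min\{1,2^{3-|u\wedge v|}\}.
\end{align*}
Use $\rho_0$ on the first copy and $\rho_0^3$ on the second.

\emph{The quasi-metric.} On both copies use $\rho_0$ between leaves. Let the
distance from $(\omega,a)$ to a hub $u$ be $4^{-|u|}$ if $u\prec\omega$, and
$2^{-|\omega\wedge u|}$ otherwise. Distances from hubs to other points are $1$.
\end{example}

The twins $(\omega,0)$ and $(\omega,1)$ are equally far from each hub. If
their nearest prototypes are hubs, one of the twins is misclassified. In the
semimetric, a net of one copy can avoid this only within a window of scales,
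and cubing makes the windows of the two copies disjoint.
Appendix~\ref{ap:hubs} gives the proof.

\begin{remark}
Under Properties 1--3 alone, nets can fail even on the real line, by a
mechanism pointed out in \cite{HKSW}. Suppose $Q=\Omega(m\ln n/n)$, as in
\cite{KSW}. Put mass $1/3$ at each of $0$ and $1$, spread the rest over the
integers $k\ge3$ in proportion to $1/(k\ln^{3/2}k)$, and let $Y=\pred{X=1}$.
With probability tending to one, $\Omega(n/\sqrt{\ln n})$ sample points exceed
$n^3$ and they are distinct. Then $Q\to\infty$ at all scales $\g<1$, while a
one-point net has $Q\le1+o(1)$. So \ksu\ selects $\g\ge1$, which puts $0$ and
$1$ in one cell and gives error at least $1/3$. This is why we quoted
\cite[Theorem 2]{KSW} for bounded spaces, as \cite{HKSW} does.
Theorem~\ref{thm:main} has no such restriction.
\end{remark}

\appendix

\section{Background on measure theory}

We use four standard facts.
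\begin{description}
\item[(F1)] If an algebra generates the $\sigma$-algebra of a probability
space, every measurable set differs from some member of the algebra by a set
of arbitrarily small measure.
\item[(F2)] For $E\in\A\otimes\A$, almost surely $\mu_n^2(E)\to\mu^2(E)$. This
is the strong law for U-statistics \cite{Hoeffding}, applied to the
symmetrized indicator of $E$. The pairs with $i=j$ contribute at most $1/n$.
\item[(F3)] A probability measure without point masses on a standard Borel
space is the image of Lebesgue measure under a Borel isomorphism from $[0,1]$
\cite[Theorem 17.41]{Kechris}. Every uncountable Borel subset of such a space
carries such a measure.
\item[(F4)] If $E\subseteq[0,1]^2$ is Lebesgue null, there is a nonempty
perfect set $C\subseteq[0,1]$ with $(t,t')\notin E$ for all distinct
$t,t'\in C$ \cite{Mycielski}.
\end{description}

\section{Bayes-consistency proof of \alg}
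\label{ap:main}

We work under the hypotheses of Theorem~\ref{thm:main}. The first lemma
replaces the density of continuous functions.

\begin{lemma}\label{lem:approx}
For every $\kappa>0$ there are an integer $k$, a measurable map
$s:\X\to2^{[k]}$, a map $g:2^{[k]}\to\Y$, and measurable sets $Z_\g$ for
$\g>0$, such that:
\begin{enumerate}
\item[(i)] $\err(g\circ s)\le R^*+\kappa$;
\item[(ii)] $\mu(Z_\g)\to0$ as $\g\to0$;
\item[(iii)] for each $\g$, almost surely, all $i,j$ with $X_i\notin Z_\g$ and
$\rho(X_i,X_j)\le\g$ satisfy $s(X_j)\subseteq s(X_i)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a classifier with error at most $R^*+\kappa/3$. Change it on a set of
measure at most $\kappa/3$ so that its range is finite. By (F1), a further
change on a set of measure at most $\kappa/3$ puts all its level sets in the
algebra generated by finitely many closed sets $F_1,\dots,F_k\in\A$. The
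result has the form $g\circ s$ with $s(x)=\{p\in[k]:x\in F_p\}$. This gives
(i). Define
\[
Z_\g=\big\{x:\ \mu\{z:\rho(x,z)\le\g,\ s(z)\not\subseteq s(x)\}>0\big\}.
\]
These sets are measurable by Fubini's theorem, and they shrink as $\g$
decreases. Each $x$ is at positive distance from each of the finitely many
$F_p$ that do not contain it. Hence $x\notin Z_\g$ for small $\g$, which gives
(ii). For $i\ne j$, the pair $(i,j)$ violates (iii) with probability zero, by
independence and Fubini's theorem. For $i=j$ there is nothing to prove.
\end{proof}

\begin{lemma}\label{lem:edit}
For every $\kappa>0$ there are $L$ and $\g\in\{2^{-1},2^{-2},\dots\}$ such
that $\limsup_n c_n(\g,L)\le R^*+2\kappa$ almost surely.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:approx}. List the subsets $\sigma$ of $[k]$ in order of
nondecreasing size. Assign to them strictly increasing positive integers
$l(\sigma)$ with $a_{l(\sigma)}=g(\sigma)$. This is possible because every
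label recurs in $(a_l)$. Then $\sigma\subseteq\sigma'$ implies
$l(\sigma)\le l(\sigma')$. Let $L$ be the largest integer assigned, and choose
$\g$ of the required form with $L\mu(Z_\g)\le\kappa$. Put
\[
\psi(i)=l(s(X_i)),\qquad
\phi(i)=\begin{cases}l(s(X_i))&X_i\notin Z_\g,\\ L&X_i\in Z_\g.\end{cases}
\]
By Lemma~\ref{lem:approx}(iii), this pair is almost surely feasible for every
$n$. Its $i$th summand in \eqref{eq:cost} is at most
$\pred{g(s(X_i))\ne Y_i}+L\,\pred{X_i\in Z_\g}$. The strong law of large
numbers finishes the proof.
\end{proof}

The next lemma is the only place where separability enters.

\begin{lemma}\label{lem:pairs}
For all $r>0$ and $\xi\in(0,1)$ there is $\theta=\theta(r,\xi)\in(0,1)$ with
the following property. Almost surely, for all large $n$, every
$U\subseteq[n]$ with $|U|\ge\xi n$ satisfies
\[
|\{(i,j)\in U\times U:\rho(X_i,X_j)\le r\}|\ge\theta n^2 .
\]
\end{lemma}

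\begin{proof}
Let $E=\{(x,z):\rho(x,z)\le r\}$ and
\[
\mathcal F=\Big\{f\in L_2(\mu):0\le f\le1,\ \int f\,d\mu\ge\xi/2\Big\},
\qquad J(f)=\int_Ef(x)f(z)\,d\mu^2(x,z).
\]
The set $\mathcal F$ is bounded, closed and convex, so it is weakly
sequentially compact. The integral operator with kernel $\mathbf 1_E$ is
Hilbert--Schmidt and hence compact, so $J$ is weakly sequentially continuous.
Thus $J$ attains its minimum over $\mathcal F$ at some $f_0$. Applying
\eqref{eq:sep} to $A=\{f_0>0\}$ gives $J(f_0)>0$. Set $\theta=J(f_0)/3$.

By (F1), there are a finite measurable partition $(A_p)$ of $\X$ and a set
$E'=\bigcup_{(p,q)\in D}A_p\times A_q$ with $\mu^2(E\triangle E')<\theta$. By
(F2) and the strong law, almost surely, for all large $n$,
\[
\mu_n^2(E\triangle E')\le\theta\qquad\text{and}\qquad
\sum_p|\mu_n(A_p)-\mu(A_p)|\le\xi/2 .
\]
Fix such an $n$ and any $U$ with $|U|\ge\xi n$. Let
$w_p=|\{i\in U:X_i\in A_p\}|/n$ and $w'_p=\min\{w_p,\mu(A_p)\}$. Let $f$ equal
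$w'_p/\mu(A_p)$ on $A_p$, with $0/0=0$. Since $w_p\le\mu_n(A_p)$, we have
$\int f\,d\mu=\sum_pw'_p\ge\xi-\xi/2$. So $f\in\mathcal F$. The number of
pairs in the statement, divided by $n^2$, is therefore at least
\[
\sum_{(p,q)\in D}w_pw_q-\theta
\ \ge\ \int_{E'}f(x)f(z)\,d\mu^2-\theta
\ \ge\ J(f)-2\theta\ \ge\ \theta.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:thin}
For all $\g>0$, $L\ge1$ and $\eps\in(0,1)$ there is an integer $T$, not
depending on $n$, with the following property. For almost every sample
sequence, all large $n$, and all layers $I_1,\dots,I_L\subseteq[n]$ satisfying
\eqref{eq:margin}, thinning returns at most $T$ points with probability at
least $1/2$.
\end{lemma}

\begin{proof}
Let $\xi=\eps/(6L)$ and $H_r=\{(x,z):0<\rho(x,z)\le r\}$. The sets $H_r$
decrease to $\emptyset$ as $r\to0$, so $\mu^2(H_r)\to0$. Put $T_0=0$. For
$l=1,\dots,L$ in turn, choose $r_l\in(0,\g]$, then $\theta_l$, then a positive
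integer $t_l$, so that
\begin{equation}\label{eq:rec}
T_{l-1}\,\mu^2(H_{r_l})<\eps\xi,\qquad
\theta_l=\theta(r_l,\xi),\qquad
(1-\theta_l)^{t_l}\le\xi,
\end{equation}
and put $T_l=T_{l-1}+t_l$. Let $T=T_L$.

Almost surely, all large $n$ satisfy three conditions: $\eps n\ge T$; the
conclusion of Lemma~\ref{lem:pairs} holds for each pair $(r_l,\xi)$; and, by
(F2), $T_{l-1}\,\mu_n^2(H_{r_l})\le\eps\xi$ for each $l$. Fix such a sample
and any layers satisfying \eqref{eq:margin}. From now on, the only randomness
is in the orderings of the layers.

Call layer $l$ \emph{large} if $|I_l|>\eps n$. For a large layer, let $P'_l$
be the first $t_l$ members in its ordering. For any other layer, let
$P'_l=\emptyset$, and note that $P_l=\emptyset$ as well. Call a member $i$ of
a large layer $l$ \emph{exposed} if
\begin{enumerate}
\item[(A)] no $j\in P'_l$ has $\rho(X_i,X_j)\le r_l$, or
\item[(B)] some $j\in P'_1\cup\dots\cup P'_{l-1}$ has $\rho(X_i,X_j)\le r_l$.
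\end{enumerate}

To count (A), let $U$ be the set of $i\in I_l$ for which fewer than
$\theta_ln$ indices $j\in I_l$ satisfy $\rho(X_i,X_j)\le r_l$. Then
$U\times U$ contains fewer than $\theta_ln^2$ such pairs, so $|U|<\xi n$ by
Lemma~\ref{lem:pairs}. For $i\in I_l\setminus U$, each draw from $I_l$ yields
such a $j$ with probability at least $\theta_l$, given that the earlier draws
did not. So $i$ satisfies (A) with probability at most
$(1-\theta_l)^{t_l}\le\xi$. The expected number of indices satisfying (A) is
thus at most $2\xi n$.

To count (B), consider one of the at most $T_{l-1}$ draws $j$ from earlier
layers. It is uniform on a set of more than $\eps n$ indices. By
\eqref{eq:margin}, $X_j\ne X_i$ for every $i\in I_l$. Hence
$\rho(X_i,X_j)\le r_l$ implies $(X_i,X_j)\in H_{r_l}$, and the expected number
of such $i$ is at most $n^2\mu_n^2(H_{r_l})/(\eps n)$. Summing over the draws,
the expected number of indices satisfying (B) is at most $\xi n$.

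By Markov's inequality, a large layer has more than $\eps n$ exposed members
with probability at most $3\xi/\eps=1/(2L)$. So with probability at least
$1/2$, no large layer does. On this event we claim that $P_l\subseteq P'_l$
for every $l$. Suppose this holds for the layers before a large layer $l$. If
all of $P'_l$ has been added, each unexposed $i\in I_l$ has a prototype of its
own layer within $r_l\le\g$, and none of an earlier layer within $r_l$. So $i$
is protected, and the loop stops no later than this. The claim follows by
induction, and $|P|\le T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The size bound holds by construction. Fix $\kappa>0$. Take $\g$ and $L$ from
Lemma~\ref{lem:edit}, take $\eps\in\{2^{-1},2^{-2},\dots\}$ with
$L\eps\le\kappa$, and take $T$ from Lemma~\ref{lem:thin}. For all large $n$,
the algorithm tries $(\g,L,\eps)$ and $b_n\ge T$.

Condition on a sample sequence for which both lemmas hold. For large $n$, all
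$K$ runs with these parameters return more than $T$ points with probability at
most $2^{-K}\le n^{-2}$. By the Borel--Cantelli lemma and
Proposition~\ref{prop:basic}, almost surely, for all large $n$, some
$P\in\mathcal P$ has
\[
|P|\le T\qquad\text{and}\qquad\serr(h_P)\le R^*+4\kappa .
\]
Properties 2 and 3 then give
$Q_n^*\le Q(n,\serr(h_P),T,\delta_n)\le R^*+4\kappa+o(1)$.

Now remove the conditioning. Since $\sum_n\delta_n<\infty$, Property 1 and the
Borel--Cantelli lemma show that almost surely $\err(h_{P^*})\le Q_n^*$ for all
large $n$. Hence $\limsup_n\err(h_{P^*})\le R^*+4\kappa$ almost surely. Let
$\kappa\to0$ along a sequence, and recall that $\err(h_{P^*})\ge R^*$.
\end{proof}

\subsection{The symmetric case and the \gkn\ conjecture}

\begin{proof}[Proof of Theorem~\ref{thm:gkn}]
Fix $\kappa>0$, apply Lemma~\ref{lem:approx}, and choose $\g$ with
$\mu(Z_\g)\le\kappa$. Delete every $i$ with $X_i\in Z_\g$ or
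$Y_i\ne g(s(X_i))$. If $i$ and $j$ remain and $\rho(X_i,X_j)\le\g$, then by
symmetry Lemma~\ref{lem:approx}(iii) applies in both directions. So
$s(X_i)=s(X_j)$ and $Y_i=Y_j$. This deletion is therefore admissible, and the
fraction $\alpha_n$ deleted by \gkn\ at scale $\g$ satisfies
$\limsup_n\alpha_n\le R^*+2\kappa$ almost surely.

Let $m_n$ be the size of the net at this scale. Under (i) it is bounded. In
general it is almost surely $o(n)$. Indeed, the index set of a net has at most
$n$ pairs within distance $\g$, so by Lemma~\ref{lem:pairs} its size is
eventually below $\xi n$, for each $\xi\in(0,1)$. Under either condition,
$Q(n,\alpha_n,m_n,\delta_n)\le\alpha_n+o(1)$. Thus the minimal bound is at
most $R^*+2\kappa+o(1)$.

At any scale, the net classifies each undeleted point correctly, because the
nearest net point is within that scale and so has the same label. The
empirical error of the output is thus at most its deleted fraction. By
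Properties 1 and 2 and the Borel--Cantelli lemma, its true error is eventually
at most the minimal bound. Let $\kappa\to0$.
\end{proof}

\subsection{Necessity of separability}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Truncation changes neither the closed sets nor condition \eqref{eq:sep}. So
(a) implies (b) by Theorem~\ref{thm:main}. Since \alg\ is based on the
distance it is given, (b) implies (c).

Suppose (a) fails. Conditioning a measure on a set that violates
\eqref{eq:sep} gives a probability measure $\nu$ and a $\g>0$ with
\begin{equation}\label{eq:null}
\nu^2\{(x,z):\rho(x,z)\le\g\}=0 .
\end{equation}
In particular, $\nu$ has no point masses. We claim that some $B\in\A$ has
$0<\nu(B)<1$. The diagonal $\{\rho=0\}$ is measurable, so it lies in the
$\sigma$-algebra generated by countably many rectangles. Their sides must
separate the points of $\X$. If each side had measure $0$ or $1$, then
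intersecting those sides and complements of sides that have measure $1$ would
produce a point mass. This proves the claim.

Let $X\sim\nu$, and give $B$ and its complement two different deterministic
labels, so that $R^*=0$. By \eqref{eq:null}, all off-diagonal entries of the
$\rho_\g$-array of the test point and the sample equal $\g$ almost surely. The
prediction of any rule based on $\rho_\g$ is then independent of the test
label. Its expected error is at least $\min\{\nu(B),1-\nu(B)\}$ for every $n$,
so (c) fails.

Now let $(\X,\A)$ be standard Borel. If (a) fails, use (F3) to identify the
measure $\nu$ of \eqref{eq:null} with Lebesgue measure. Then (F4) gives an
uncountable Borel $\g$-separated set, so (d) fails. Conversely, by (F3) such a
set carries a probability measure without point masses, and this measure
violates \eqref{eq:sep}.
\end{proof}

\section{Inconsistency proof for nets on the hub construction}
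\label{ap:hubs}

We prove Theorem~\ref{thm:fail} for the two spaces of Example~\ref{ex:hubs}.

\subsection{Preliminaries}

Let $\A$ be generated by the single hubs and the cylinders
$\{(\omega,a):u\prec\omega\}$, for fixed $u$ and $a$, in each copy. These sets
are closed for both distances, and both distances are
$\A\otimes\A$-measurable. A set of positive measure either contains a hub,
which is a point mass, or meets cylinders of arbitrarily small diameter in
positive measure. So \eqref{eq:sep} holds. The labels are deterministic, so
$R^*=0$.

For the quasi-metric, $\rho(x,z)\le\rho(x,x')+\rho(x',z)$ needs checking only
for distinct points with both terms on the right below $1$. Then
$x=(\omega,a)$ and $x'=(\omega',a)$ are leaves of one copy. If $z$ is a leaf,
this is the usual inequality for the prefix metric. Let $z=u$ be a hub. If
$u\prec\omega$, then $\rho(x,u)=4^{-|u|}\le\rho(x',u)$. Otherwise let
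$p=|\omega\wedge u|$, so that $\rho(x,u)=2^{-p}$. If
$|\omega\wedge\omega'|\le p$, then $\rho(x,x')\ge2^{-p}$. If not, then
$\rho(x',u)=2^{-p}$.

Let $\ell=\lceil\frac23\log_2n\rceil$. The probability that some hub of length
at most $\ell$ is missing from the sample is at most
\[
8n^{2/3}\exp\big(-n^{1/3}/(8\ell(\ell+1))\big),
\]
which is summable. So we may assume that all these hubs are sampled, in both
copies, and that $\ell\ge6$.

Let $N$ be a $\g$-net of the sample. If $\g\ge1$, then $N$ is a single point
and the error is at least $1/4$. Assume $\g<1$. In a given copy, call $\omega$
\emph{captured} if all nearest points of $N$ to $(\omega,0)$ and to
$(\omega,1)$ are hubs. These twins then receive the same label, whatever the
labeling of $N$. It suffices to find a copy in which the captured sequences
have fair-coin measure at least $1/2$. The error is then at least
$\frac14\cdot\frac12\cdot\frac12=\frac1{16}$.

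We use the following observation twice.
\begin{quote}
$(*)$ If $N$ contains all hubs of length $\ell$ of a copy, then the captured
sequences of that copy have measure at least $1/2$.
\end{quote}
Indeed, both twins are strictly closer to the length-$\ell$ prefix of $\omega$
than to any leaf of $N$, unless a sampled leaf shares the first $2\ell$ bits
of $\omega$. The exceptional sequences have measure at most
$n4^{-\ell}\le n^{-1/3}\le1/2$.

\subsection{The quasi-metric}

A hub is at distance $1>\g$ from every other point. So every sampled hub
belongs to $N$, and $(*)$ applies.

\subsection{The semimetric}

With respect to $\rho_0$, the set $N$ restricts to a $\g$-net of the sample in
the first copy and to a $\g^{1/3}$-net in the second. If $\g\ge4^{-\ell}$,
then $\g^{1/3}\ge2^{-2\ell/3}\ge2^{2-\ell}$. So in one of the copies, $N$ is a
$\beta$-net for $\rho_0$ with $\beta<4^{-\ell}$ or $2^{2-\ell}\le\beta<1$. We
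work in that copy.

Suppose $\beta<4^{-\ell}$. A hub of length $\ell$ is at distance at least
$4^{-\ell}$ from every other point. So it belongs to $N$, and $(*)$ applies.

Otherwise, choose $k$ with $2^{-k}\le\beta<2^{1-k}$. Then $1\le k\le\ell-2$.
Two leaves of $N$ with the same coordinate $a$ differ within their first $k$
bits, so $N$ has at most $2^{k+1}$ leaves. Hence at least half of the hubs of
length $k+2$ are not a prefix of any leaf of $N$. Let $u$ be such a hub. It is
at distance $1$ from the leaves of $N$, and at distance at least
$2^{1-k}>\beta$ from every other hub. Since $u$ is sampled, it belongs to $N$.
For every $\omega\succ u$, both twins are at distance $4^{-|u|}$ from $u$ and
at distance more than $2^{-|u|}$ from every leaf of $N$. So $\omega$ is
captured. These sequences have measure at least $1/2$, which completes the
proof of Theorem~\ref{thm:fail}.\qed

\end{document}
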